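# Exact Almost Sure Rates for Approximating Piecewise Linear Concave Functions from Sample Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leveling algorithm of Topaloglu and Powell learns the slopes of a piecewise linear concave function while keeping every approximation concave. It is known to converge almost surely. We find its rate of convergence, with sharp constants, for bounded sample gradients, step sizes $\alpha^k\sim ck^{-\gamma}$, and possibly adaptive sampling rules that keep giving every slope a positive share of the samples. Suppose that $0<\gamma<1$ and that a linear piece consists of $m$ equal slopes whose sample gradients have variance $\sigma^2>0$. The upper limit of the largest squared error on this piece, divided by $\sigma^2\alpha^k\log k$, lies between $1-\gamma$ and $1-\gamma+(m-1)\min\{1-\gamma,\gamma/2\}$. In every instance, cyclic sampling attains the first value and an adaptive rule attains the second. For $\gamma=1$ and limiting sampling frequencies above $1/(2c)$, we prove an iterated logarithm bound that does not depend on $m$. It is exact when equal slopes are sampled equally often. The results also hold on partially ordered state spaces, provided that tied comparable states have equal variances.

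**Keywords:** Leveling algorithm, almost sure rates, law of the iterated logarithm, adaptive sampling, concave functions

Two-stage stochastic programs with separable recourse lead to problems of the form

$$\max_{x\in[0,S]}\quad F(x)=E[f(x,\xi)],$$

in which each $f(\cdot,\xi)$ is concave and piecewise linear with integer breakpoints. The leveling algorithm of Topaloglu & Powell (2003), a variant of the CAVE method of Godfrey & Powell (2001), estimates the slopes $v_1\ge\dots\ge v_S$ of $F$. At iteration $k$ it smooths one sampled slope into the current estimates $\hat v^k$. It then moves any estimate that violates concavity to the smoothed value. Their Theorem 2.1 shows that $\hat v^k\to v$ almost surely when the slopes are distinct, and a closing remark outlines the case of equal slopes.

Later work extended this qualitative statement. Powell, Ruszczyński & Topaloglu (2004) restore concavity by Euclidean projection, and Kunnumkal & Topaloglu (2010) use max-norm projections. The closest result is that of Jiang & Powell (2015), who prove convergence of the leveling step on partially ordered state spaces, with ties, inside a dynamic program. To our knowledge, no almost sure rate has been published for leveling in the presence of ties.

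For smooth unconstrained stochastic approximation, laws of the iterated logarithm are classical (Gaposhkin & Krasulina (1975), Pelletier (1998)). Singh, Borkar & Moulines (2026) obtain almost sure upper bounds for Euclidean projection onto a polyhedron, including limits on its boundary. These results do not cover leveling, which is not a projection onto a fixed set. The difficulty lies in equal slopes, because the corrections between them need not stop.

In this paper we determine the effect of these corrections. Take bounded sample gradients and $\alpha^k\sim ck^{-\gamma}$ with $0<\gamma<1$. Suppose that near iteration $k$ every stretch of order $k^\beta$ iterations gives each slope a positive share of the samples, where $0<\beta\le1$. For a maximal set $B$ of $m$ equal slopes with gradient variance $\sigma^2$, we prove that almost surely

$$\sigma^2(1-\gamma)\ \le\ \limsup_{k\to\infty}\ \max_{j\in B}\frac{(\hat v_j^k-v_j)^2}{\alpha^k\log k}\ \le\ \sigma^2\Big[1-\gamma+(m-1)\min\Big\{(\beta-\gamma)^+,\frac\gamma2\Big\}\Big].\tag{1}$$

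Both ends are attained in every instance. The left end is the constant for smoothing without corrections. Hence concavity costs nothing on this scale under cyclic or i.i.d. sampling, whereas adaptive sampling can multiply the error by $\sqrt m$ when $\beta=1$ and $\gamma\ge2/3$. We also treat $\gamma=1$. The range $\gamma\le1/2$, in which the step sizes are not square summable, lies outside the original theorem.

Section 1 describes the algorithm. Section 2 gives the assumptions, the method of proof and the results, which are Theorems 2.1 and 2.2.

## 1 Notation and the Algorithm

For each state $j\in\{1,\dots,S\}$, put $v_j(\xi)=f(j,\xi)-f(j-1,\xi)$ and $v_j=E[v_j(\xi)]$. Our proofs work for any strict partial order $\prec$ on the states and any numbers $v_j$ such that $v_i\ge v_j$ whenever $i\prec j$. For concave functions, $\prec$ is the usual order $<$. Figure 1 states the algorithm in this generality.

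> **Step 0.** Choose $\hat v^0$ with $\hat v_i^0\ge\hat v_j^0$ whenever $i\prec j$. Set $k=0$.
>
> **Step 1.** Choose a state $s^k$ and observe a sample $v^k$ of its slope. Put $z^k=(1-\alpha^k)\hat v^k_{s^k}+\alpha^kv^k$.
>
> **Step 2.** Set
> $$\hat v_j^{k+1}=\begin{cases}z^k&\text{if }j=s^k\\ \max\{\hat v_j^k,z^k\}&\text{if }j\prec s^k\\ \min\{\hat v_j^k,z^k\}&\text{if }j\succ s^k\\ \hat v_j^k&\text{otherwise.}\end{cases}$$
> Increase $k$ by one and return to Step 1.

Figure 1: The leveling algorithm

Iteration $k$ *raises* a state $j\ne s^k$ if $\hat v_j^{k+1}>\hat v_j^k$, and *lowers* it if $\hat v_j^{k+1}<\hat v_j^k$. For example, let $\hat v^k=[\,5\ \ 2\ \ 2\ \ 0\,]$, $\alpha^k=1/4$, $s^k=3$ and $v^k=6$. Then $\hat v^{k+1}=[\,5\ \ 3\ \ 3\ \ 0\,]$, and state 2 has been raised.

Join two states if they are comparable and have the same value $v_j$. We call the connected components of this graph *blocks*. For a concave function, the blocks are the maximal linear pieces of $F$. In a newsvendor problem, for instance, states $j$ and $j+1$ lie in one block whenever the integer demand has probability zero of being $j$.

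## 2 Rates of Convergence for the Slope Estimates

Let $\mathcal F^k$ be generated by $s^0,v^0,\dots,s^{k-1},v^{k-1},s^k$, and write $E^k$ for expectation given $\mathcal F^k$. We use the following assumptions.

**A.1.** Given $\mathcal F^k$, the sample $v^k$ has law $\mu_{s^k}$. The law $\mu_j$ has mean $v_j$, variance $\sigma_j^2$ and support in $[-M,M]$. The initial estimates also lie in $[-M,M]$.

**A.2.** The variance $\sigma_j^2$ is constant on each block.

**A.3.** The step sizes $\alpha^k\in(0,1]$ are deterministic and nonincreasing, and $\alpha^k\sim ck^{-\gamma}$ with $c>0$ and $0<\gamma\le1$.

Assumption A.2 is automatic for our optimization problem. Indeed, $v_j(\xi)\ge v_{j+1}(\xi)$, so equal means force these two variables to agree almost surely.

The choice of $s^k$ may depend on the whole past. For $0<\beta\le1$, a sampling rule belongs to the class $\mathcal R(\beta)$ if for every $\delta\in(0,1)$ there is a constant $\rho>0$ with the following property. Almost surely, for all large $K$, every stretch of $\lceil\delta K^\beta\rceil$ consecutive iterations in $[K,2K]$ samples each state at least $\rho K^\beta$ times.

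The classes increase with $\beta$, since a long stretch can be cut into short ones. Cyclic sampling belongs to all of them. By the Chernoff bound, so does i.i.d. sampling with positive probabilities. Every rule whose sampling frequencies converge to positive constants belongs to $\mathcal R(1)$.

We write

$$e_j^k=\hat v_j^k-v_j,\qquad \varepsilon^k=v^k-v_{s^k},\qquad \alpha_j^k=\alpha^k1_{\{s^k=j\}},\qquad \Pi_j(n,t)=\prod_{k=n}^{t-1}(1-\alpha_j^k).$$

Smoothing without corrections has the errors

$$w_j^0=e_j^0,\qquad w_j^{k+1}=(1-\alpha_j^k)w_j^k+\alpha_j^k\varepsilon^k.\tag{2}$$

Fix a block $B$. Let $\sigma^2$ be its variance and $m$ the number of states in its longest chain, so that $m=|B|$ for concave functions. For $j\in B$, let $r_j\le m-1$ be the largest $r$ for which $B$ contains a chain $j\prec i_1\prec\dots\prec i_r$. Define

$$\Lambda=\limsup_{k\to\infty}\ \max_{j\in B}\frac{\big((e_j^k)^+\big)^2}{\alpha^k\log k}.$$

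Negating all values and reversing $\prec$ maps the algorithm to itself. Upper bounds for $\Lambda$ therefore apply to negative errors as well.

### 2.1 The Method of Proof

We first describe the idea informally. A state that has a large error can raise a tied state, which then starts its own excursion from a higher level. The gain depends on how long the first state can serve as a floor. It must be sampled again within about $k^\beta$ iterations, which produces the term $\beta-\gamma$ in (1). It also has to be sampled in order to push, and each sample pulls it toward its mean. This produces the term $\gamma/2$. We prove one upper bound for each effect, and then construct a rule that attains the smaller bound.

Let $\gamma<1$. We work in windows $K\le k\le2K$ and put

$$a=\alpha^K,\qquad y_j^k=e_j^k/\sqrt a,\qquad b=4M\sqrt a.$$

Throughout, $K$ is large, $C$ denotes constants that do not depend on $K$, and the terms $o(1)$ are uniform over the window and the sample path. We have $a/3\le\alpha^k\le a$ and $|y_j^k|\le2M/\sqrt a$.

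For a parameter $\theta>0$, define $h(u)=\sqrt{\theta u\log K}$ and a function $G$ by

$$G'(y)=\int_0^\infty e^{yt-\theta t^2/4}\,dt,\qquad G(-2M/\sqrt a)=0.$$

This is the classical function whose increments are the mean passage times of an Ornstein–Uhlenbeck process (Siegert (1951)). All its derivatives are positive, and direct integration gives

$$\tfrac\theta2G''(y)=1+yG'(y).\tag{3}$$

For $y<0$ we have $G'(y)\le1/|y|$ and $G''(y)\le1/y^2$. In particular, $G(0)=O(\log K)$.

By the Cauchy–Schwarz inequality, $G''/G'$ and $G'''/G''$ are nondecreasing. Hence $G'\le CG''$ on $[0,\infty)$, and differentiating (3) gives $G'''/G''\le C(1+y^+)$ on $\mathbb R$. It follows that

$$G'\le C(1+G''),\qquad G''(y\pm b)=(1+o(1))\,G''(y)\ \text{ for }y\le\log K.\tag{4}$$

Finally, $G'(y)\sim\sqrt{4\pi/\theta}\,e^{y^2/\theta}$ as $y\to\infty$. For fixed $u>0$ we therefore have

$$G(y),\ G'(y),\ G''(y)=K^{u+o(1)}\qquad\text{when }|y-h(u)|\le2.\tag{5}$$

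Now let the sampling rule belong to $\mathcal R(\beta)$ with $\beta>\gamma$. Fix $0<\delta<1/(S+2)$ and the corresponding $\rho$, and put $L=L(K)=\lceil\delta K^\beta\rceil$. A stretch of $L$ iterations is *balanced* if it samples each state at least $\rho K^\beta$ times.

Let $\Delta$ be the smallest positive difference between two of the $v_j$, with $\Delta=1$ if there is none. The stopping time $\zeta$ is the first $t\ge K$ at which one of the following holds:

- $t=2K$;
- $\max_j|e_j^t|>\Delta/3$;
- $t\ge K+L$ and the stretch $t-L,\dots,t-1$ is not balanced.

To pass from windows to upper limits, put $J(K)=[K+SL,\,K+(S+1)L]$. Take $K_1$ large and $K_{n+1}=K_n+\lceil L(K_n)/2\rceil$. We have $L(K_{n+1})-L(K_n)\le\delta\lceil L(K_n)/2\rceil+1$ and $S\delta<1$, so the intervals $J(K_n)$ cover all large integers. Consequently,

$$\max_{j\in B,\ t\in J(K)}y_j^t<h(u)\ \text{ for all large }K\in\{K_n\}\quad\Longrightarrow\quad\Lambda\le\theta u\,(1+(S+2)\delta)^\gamma.\tag{6}$$

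The interval $[K,2K]$ contains $O(K^{1-\beta})$ of the points $K_n$. Thus $\sum_nK_n^{-x}<\infty$ whenever $x>1-\beta$.

### 2.2 Preliminary Properties

**Property 2.1** *If $i\prec j$, then $\hat v_i^k\ge\hat v_j^k$ for all $k$. If iteration $k$ raises $j$, then $j\prec s^k$ and $\hat v_j^{k+1}=\hat v^{k+1}_{s^k}$.*

Indeed, if $z^k\ge\hat v^k_{s^k}$, the update takes the maximum with $z^k$ on the lower set $\{j:j\preceq s^k\}$ and changes nothing else. The other case is symmetric.

**Property 2.2** *Suppose that $j$ is not raised in iterations $n,\dots,t-1$, and that $R^{k+1}\ge(1-\alpha_j^k)R^k+\alpha_j^k\varepsilon^k$ in these iterations. Then $e_j^t-R^t\le\Pi_j(n,t)(e_j^n-R^n)$.*

This follows by iterating $e_j^{k+1}\le(1-\alpha_j^k)e_j^k+\alpha_j^k\varepsilon^k$.

The next result needs none of A.1–A.3. It is a pathwise form of the inductions along the order used by Topaloglu & Powell (2003) and Jiang & Powell (2015). Since $w^k\to0$ almost surely under the assumptions of the former paper, it contains their Theorem 2.1.

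**Proposition 2.1** *Consider any sample path on which $\alpha^k\in[0,1]$ and $\sum_k\alpha_j^k=\infty$ for all $j$. If $w^k\to0$, then $e^k\to0$. The converse holds if every block is a single state.*

**Proof:** Assume that $\limsup_ke_i^k\le0$ for all $i\succ j$, and fix $\eta>0$. Choose $N$ such that $|w_j^k|\le\eta$ and $e_i^k\le\eta$ for all $k\ge N$ and $i\succ j$. If iteration $n-1\ge N$ samples $i$ and raises $j$, then $e_j^n\le e_i^n\le\eta$. Apply Property 2.2 from the last such $n\le t$, or from $N$ if there is none. This gives

$$e_j^t-w_j^t\le\max\{2\eta,\ \Pi_j(N,t)|e_j^N-w_j^N|\}.$$

Since $\Pi_j(N,t)\to0$, we get $\limsup_te_j^t\le0$. Induction along the order and symmetry prove the first claim.

For the converse, $e^k\to0$ implies that comparable states eventually have distinct estimates. From then on no state is raised or lowered, so $e^k-w^k\to0$. $\square$

In the next three lemmas, A.1–A.3 hold with $\gamma<1$.

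**Lemma 2.1** *Suppose that iteration $k\in[K,2K]$ samples a state of $B$, and let $y\in[-2M/\sqrt a,\log K]$ be $\mathcal F^k$-measurable. Put*

$$X=\alpha^k(\varepsilon^k/\sqrt a-y),\qquad D_\pm=G'(y)E^kX+\tfrac12G''(y\pm b)E^kX^2.$$

*Then $|X|\le b$ and $D_-\le E^kG(y+X)-G(y)\le D_+$. Moreover, there is a constant $\kappa>0$ such that:*

*(i) if $\theta>\sigma^2$, then $D_+\le\alpha^k(2-\kappa G''(y))$;*

*(ii) if $\theta<\sigma^2$ and $\sigma^2\alpha^k/a\ge(\sigma^2+\theta)/2$, then $D_-\ge\alpha^k(1+\kappa G''(y))$.*

**Proof:** The first claims follow from $|\varepsilon^k|\le2M$ and Taylor's formula, since $G''$ is increasing. We have $E^kX=-\alpha^ky$ and $E^kX^2=(\alpha^k)^2(\sigma^2/a+y^2)$. By (3) and (4),

$$\frac{D_\pm}{\alpha^k}=1+\frac12G''(y)\Big(\frac{\sigma^2\alpha^k}a-\theta+o(1)\Big)+\frac{1+o(1)}2\,\alpha^ky^2G''(y).$$

The last term is nonnegative. It is at most $a$ if $y<0$, and it is $o(1)G''(y)$ if $0\le y\le\log K$. Both bounds follow. $\square$

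For a stopping time $T\ge K$ and $u'\ge0$, we define the *process of state $j$ with floor $h(u')$* by

$$R^T=h(u'),\qquad R^{k+1}=\max\big\{h(u'),\ (1-\alpha_j^k)R^k+\alpha_j^k\varepsilon^k/\sqrt a\big\}.$$

We write $R_j$ for this process when $T=K$ and $u'=0$.

**Lemma 2.2** *Let $j\in B$ and $\theta>\sigma^2$, and fix $0\le u'<u$. On $\{T\le2K\}$, uniformly in $T$ and $n$,*

$$P\Big(\max_{T\le t\le\min\{T+n,2K\}}R^t\ge h(u)-1\ \Big|\ \mathcal F^T\Big)\le nK^{-\gamma+u'-u+o(1)}.$$

**Proof:** Put $H=h(u')$. Let $\psi(y)=G(y)-G(H)-G'(H)(y-H)$ for $y\ge H$, and $\psi(y)=0$ for $y<H$. This function is nonnegative and nondecreasing. Its derivative is locally Lipschitz, with $\psi''\le G''$ almost everywhere.

Suppose that $s^k=j$ and $y=R^k<h(u)-1$. Then $\psi(R^{k+1})=\psi(y+X)$, and Lemma 2.1 gives

$$E^k\psi(R^{k+1})-\psi(R^k)\le D_++\alpha^kyG'(H)\le a\big(2+G'(H)\log K\big)=K^{-\gamma+u'+o(1)}.$$

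Other iterations leave $R^k$ unchanged. Also $\psi(R^T)=0$, while (5) gives $\psi(h(u)-1)\ge G'(h(u)-2)-G'(H)=K^{u+o(1)}$. Optional stopping completes the proof. $\square$

**Lemma 2.3** *Let the sampling rule belong to $\mathcal R(\beta)$ with $\beta>\gamma$.*

*(i) An iteration $k\in[K,\zeta)$ changes only states in the block of $s^k$.*

*(ii) If $K+L\le t<\zeta$ and $j$ is not raised in iterations $t-L,\dots,t-1$, then $y_j^t\le R_j^t+1$.*

*(iii) Almost surely, $e^k\to0$ and $\zeta=2K$ for all large $K$.*

**Proof:** Before $\zeta$, the estimates of comparable states in different blocks differ by at least $\Delta/3$. The sampled estimate moves by at most $2Ma<\Delta/3$. This proves (i).

On a balanced stretch, $\Pi_j(t-L,t)\le\exp(-\rho K^\beta a/3)\le\sqrt a/(2M)$. Since $R_j\ge0$, Property 2.2 gives (ii).

The same argument applies to (2). Almost surely, for all large $K$, it gives $w_j^t/\sqrt a\le R_j^t+1$ on $[K+L,2K]$. Apply Lemma 2.2 to the block of $j$, with $\theta>\sigma_j^2$, $u=3$ and $n=K$. The resulting probabilities are summable in $K$, so $\limsup_tw_j^t\le0$ almost surely. By symmetry $w^k\to0$. Proposition 2.1 and the definition of $\mathcal R(\beta)$ now give (iii). $\square$

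### 2.3 Proof of the Rates

Until the statement of Theorem 2.2, A.1–A.3 hold with $\gamma<1$. We begin with the two upper bounds.

**Lemma 2.4** *If the sampling rule belongs to $\mathcal R(\beta)$ with $\beta>\gamma$, then $\Lambda\le\sigma^2[1-\gamma+(m-1)(\beta-\gamma)]$ a.s.*

**Proof:** Fix $\theta>\sigma^2$. For $j\in B$, put $I_j=[K+(r_j+1)L,\,K+(S+1)L]$. Let $T_j(u)$ be the first $t\in I_j$ with $t<\zeta$ and $y_j^t\ge h(u)$, or $\infty$ if there is none. We show by induction on $r_j$ that, for every fixed $u\ge0$,

$$P(T_j(u)<\infty)\le K^{(r_j+1)(\beta-\gamma)-u+o(1)}.\tag{7}$$

This is trivial for $u=0$. Let $u>0$, put $\eta=u/N$ for a fixed positive integer $N$, and suppose that $t=T_j(u)<\infty$.

If $j$ is raised in iterations $t-L,\dots,t-1$, let $n-1$ be the last such iteration and let $i=s^{n-1}$. Then $i\in B$, $r_i<r_j$, $n\in I_i$ and $y_j^n=y_i^n$. If in addition $y_j^n\ge0$, let $u'$ be the largest multiple of $\eta$ in $[0,u]$ with $h(u')\le y_j^n$. Then $T_i(u')\le n$. There are three cases.

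[1] State $j$ is not raised, or $y_j^n<0$. Lemma 2.3(ii) or Property 2.2 gives $R_j^t\ge h(u)-1$. By Lemma 2.2, this case has probability at most $K^{\beta-\gamma-u+o(1)}$. It is the only possible case when $r_j=0$.

[2] We have $u'\ge u-\eta$. For each pair $(i,u')$, the induction hypothesis bounds the probability by $K^{r_j(\beta-\gamma)-u+\eta+o(1)}$.

[3] We have $u'+\eta<u$. Then $y_j^n<h(u'+\eta)$. Consider the process of state $j$ with floor $h(u'+\eta)$, started at the stopping time $T_i(u')$. It dominates $y_j$ at time $n$, and hence at time $t$ by Property 2.2. It therefore reaches $h(u)$ within $(S+1)L$ iterations. For each pair $(i,u')$, the induction hypothesis and Lemma 2.2 bound the probability by

$$K^{r_j(\beta-\gamma)-u'+o(1)}\cdot K^{\beta-\gamma+u'+\eta-u+o(1)}.$$

Summing over the finitely many pairs gives (7) with an extra $\eta$ in the exponent. Since $N$ is arbitrary, (7) follows.

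If $u>1-\gamma+(m-1)(\beta-\gamma)$, then $u-m(\beta-\gamma)>1-\beta$. The probabilities in (7) are then summable along $\{K_n\}$. Since $J(K)\subset I_j$, the Borel–Cantelli lemma and Lemma 2.3(iii) verify the hypothesis of (6). Finally, let $\delta\downarrow0$, $\theta\downarrow\sigma^2$ and $u\downarrow1-\gamma+(m-1)(\beta-\gamma)$. $\square$

**Lemma 2.5** *If the sampling rule belongs to $\mathcal R(1)$, then $\Lambda\le\sigma^2[1-\gamma+(m-1)\gamma/2]$ a.s.*

**Proof:** Take $\beta=1$, $\theta>\sigma^2$ and $u_0>1-\gamma$. Let $\zeta'$ be the minimum of $\zeta$ and the first $t\ge K$ with $\max_{j\in B}y_j^t>\log K$. By Lemmas 2.3 and 2.4, almost surely $\zeta'=2K$ for all large $K$.

List the states of $B$ as $j_1,\dots,j_{|B|}$ in nondecreasing order of $r_j$. Put

$$\lambda=\frac{\sqrt a}{\log K},\qquad\Phi_l(k)=\sum_{j\in\{j_1,\dots,j_l\}}\lambda^{r_j}G(y_j^k)\ \ge0.$$

We first bound the drift of $\Phi_l$ at an iteration $k\in[K,\zeta')$ that samples $i$. If $i\notin\{j_1,\dots,j_l\}$, none of these states is raised, and $\Phi_l$ does not increase.

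Otherwise, the term of $i$ has drift at most $\lambda^{r_i}\alpha^k(2-\kappa G''(y_i^k))$ by Lemma 2.1. A raised state $j$ satisfies $r_j\ge r_i+1$ and $y_i^k\le y_j^k<y_j^{k+1}\le y_i^k+b$. By (4), all raised states together add at most

$$S\lambda^{r_i+1}\,b\,G'(y_i^k+b)\le\lambda^{r_i}\frac{Ca}{\log K}\big(1+G''(y_i^k)\big).$$

Lowered states only reduce $\Phi_l$. Since $\alpha^k\ge a/3$, the drift of $\Phi_l$ is at most $3a$. For stopping times $K\le T\le T'$, optional stopping gives

$$E[\Phi_l(T');\,T'<\zeta']\le E[\Phi_l(T);\,T<\zeta']+3aK.\tag{8}$$

Next we find a time at which $\Phi_{|B|}$ is small. Put $T_0=K$. Let $T_l$ be the first $t\ge T_{l-1}$ such that either $y_{j_l}^t\le h(u_0)$, or $y_{j_l}^t=y_i^t$ for some $i\in B$ with $i\succ j_l$. Then

$$\Phi_l(T_l)\le2\Phi_{l-1}(T_l)+G(h(u_0)).$$

Starting from $\Phi_0=0$ and using (5), (8) and $aK\le K^{u_0}$, we obtain $E[\Phi_l(T_l);\,T_l<\zeta']\le K^{u_0+o(1)}$ for every $l$.

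Let $T'$ be the first $t\ge T_{|B|}$ with $\max_{j\in B}y_j^t\ge h(u)$. Then $\Phi_{|B|}(T')\ge\lambda^{m-1}G(h(u))$, so (8) yields

$$P(T'<\zeta')\le K^{u_0+(m-1)\gamma/2-u+o(1)}.$$

This is summable along $\{K_n\}$ if $u>u_0+(m-1)\gamma/2$.

It remains to locate $T_{|B|}$. By Lemma 2.2 and the Borel–Cantelli lemma, almost surely for all large $K\in\{K_n\}$, no $R_j$ with $j\in B$ reaches $h(u_0)-1$ by time $2K$. For such $K$ with $\zeta'=2K$, we claim that $T_l\le T_{l-1}+L$. If $j_l$ is raised in the $L$ iterations starting at $T_{l-1}$, the second condition defining $T_l$ is met. If it is not, Lemma 2.3(ii) gives the first condition.

Thus $T_{|B|}\le K+SL$, and the hypothesis of (6) holds. Let $\delta$, $\theta$, $u_0$ and $u$ decrease to their lower limits. $\square$

We now turn to lower bounds.

**Lemma 2.6** *If the sampling rule belongs to $\mathcal R(1)$, then $\Lambda\ge\sigma^2(1-\gamma)$ a.s.*

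**Proof:** Assume that $\sigma>0$. Take $\beta=1$, $\theta<\sigma^2$ and $0<u<1-\gamma$. Choose $\delta$ so small that Lemma 2.1(ii) applies on $[K,K+L]$. Let $j$ be a minimal state of $B$. It is not lowered during $[K,\zeta)$.

Let $T$ be the minimum of $\zeta$, $K+L$ and the first $t\ge K$ with $y_j^t\ge h(u)$. Raising $j$ increases $G(y_j)$, so

$$E\sum_{k=K}^{T-1}\alpha_j^k\le E\big[G(y_j^T)-G(y_j^K)\big]\le G(h(u)+1)=K^{u+o(1)}.$$

If $\zeta=2K$ and $y_j$ stays below $h(u)$ on $[K,K+L]$, then the sum is at least $\rho Ka/3$. This event has probability at most $K^{u-(1-\gamma)+o(1)}$, which is summable along $K=2^n$. Hence $\Lambda\ge\theta u$ almost surely. Let $\theta\uparrow\sigma^2$ and $u\uparrow1-\gamma$. $\square$

For the matching construction, let $\beta>\gamma$ and $\sigma>0$, and put $g=\min\{\beta-\gamma,\gamma/2\}$. Choose a chain $j_0\succ j_1\succ\dots\succ j_{m-1}$ in $B$. For $0<\eta<g/2$, set

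$$\theta=(1-\eta)\sigma^2,\qquad u_l=1-\gamma+l(g-2\eta),\qquad\ell=\lceil K^\beta/\log K\rceil.$$

An *attempt* starts at iteration $K$ and runs through the stages $l=0,\dots,m-1$. Stage $l$ succeeds as soon as $y_{j_l}\ge h(u_l)$. The attempt ends when a stage fails or all stages have succeeded.

- Stage 0 samples only $j_0$. It fails after $\ell$ iterations without success.
- In stage $l\ge1$, write $i=j_{l-1}$ and $j=j_l$. Sample $j$ if $y_j-y_i\ge b$, and sample $i$ otherwise. The stage fails if, before success, it uses $\ell$ iterations, or samples $i$ a total of $\lceil K^{\gamma-\eta}\rceil$ times, or reaches $y_i<h(u_{l-1})-1$.

**Lemma 2.7** *Fix $\eta$. For all large $K$ and every history before $K$, all stages of the attempt succeed with conditional probability at least $K^{\beta-1}/4$.*

**Proof:** The attempt lasts $o(K)$ iterations, so $\alpha^k=(1+o(1))a$ throughout.

[1] *Stage 0.* Divide the $\ell$ available iterations into $K^{\beta-\gamma+o(1)}$ runs of length $\lceil2a^{-1}\log K\rceil$. If $j_0$ is sampled throughout a run $n,\dots,t-1$, then

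$$y_{j_0}^t=\Pi_{j_0}(n,t)\,y_{j_0}^n+Z,\qquad Z=a^{-1/2}\sum_{k=n}^{t-1}\alpha^k\,\Pi_{j_0}(k+1,t)\,\varepsilon^k.$$

The first term has absolute value at most 1, because $\Pi_{j_0}(n,t)\le1/K$. The summands of $Z$ are independent, centered and bounded by $b$. The identity $\sum_k\alpha^k(2-\alpha^k)\Pi_{j_0}(k+1,t)^2=1-\Pi_{j_0}(n,t)^2$ shows that $Z$ has variance $V=\sigma^2/2+o(1)$.

Kolmogorov's lower exponential bound (Stout (1974), Theorem 5.2.2) states that such a sum satisfies $P(Z>x)\ge\exp(-(1+o(1))x^2/(2V))$ when $x^2/V\to\infty$ and $xb/V\to0$. Take $x=h(u_0)+1$. Whatever the past, each run then brings success with probability at least $K^{-(1-\eta)(1-\gamma)+o(1)}$.

The product of this bound and the number of runs exceeds $K^{\beta-1}$. Since $1-(1-p)^N\ge\frac12\min\{1,Np\}$, stage 0 succeeds with probability at least $K^{\beta-1}/2$.

[2] *Stage $l\ge1$.* We condition on the history at the start of the stage and show that it fails with probability $o(1)$. We may assume that it does not succeed at once. Until it ends,

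$$h(u_{l-1})-1\le y_i\le y_j<h(u_l).$$

Sampling $j$ never changes $y_i$, since it happens only when the gap is at least $b$. Sampling $i$ can only raise $j$.

Let $N_i$ and $N_j$ count the samples of the two states in this stage, and let $U$ be the total amount by which $y_j$ is raised. Lemma 2.1(ii), convexity and optional stopping give

$$\tfrac12\kappa a\,G''(h(u_{l-1})-1)\,EN_j+G'(h(u_{l-1})-1)\,EU\le G(h(u_l)+1).$$

By (5),

$$EN_j\le K^{\gamma+g-2\eta+o(1)},\qquad EU\le K^{g-2\eta+o(1)}.\tag{9}$$

To bound $N_i$, put $d=y_j-y_i\ge0$ and $\chi(d)=((2b-d)^+)^2$. The function $\chi$ is convex and nonincreasing. When $j$ is sampled, $d$ has nonpositive drift, so $\chi(d)$ has nonnegative drift by Jensen's inequality.

When $i$ is sampled, let $X$ be the increment of $y_i$. Since $d<b$ and $|X|\le b$,

$$E^k\chi(d-X)=\chi(d)+2(2b-d)E^kX+E^kX^2\ge\chi(d)-4ba\,h(u_l)+\frac{(\alpha^k)^2\sigma^2}a\ge\chi(d)+\frac{a\sigma^2}2.$$

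The new gap is $(d-X)^+$, and $y_j$ is raised by $(X-d)^+$. Since $|\chi'|\le6b$ on $[-b,0]$, we have

$$\chi((d-X)^+)\ge\chi(d-X)-6b(X-d)^+.$$

Summing over the stage and using $0\le\chi(d)\le4b^2$ gives $\frac12a\sigma^2EN_i\le4b^2+6b\,EU$. With (9), this yields

$$EN_i\le K^{\gamma/2+g-2\eta+o(1)}\le K^{\gamma-2\eta+o(1)},\qquad E[N_i+N_j]\le K^{\beta-2\eta+o(1)}.$$

By Markov's inequality, the first two causes of failure have probability $o(1)$.

For the third cause, note that $y_i$ starts at or above $h(u_{l-1})$ and moves at most $\lceil K^{\gamma-\eta}\rceil$ times. Its total drift has absolute value at most $\lceil K^{\gamma-\eta}\rceil a\,h(u_l)=o(1)$. Its martingale part has variance at most $\lceil K^{\gamma-\eta}\rceil a\sigma^2=o(1)$. By Doob's inequality, it falls by 1 with probability $o(1)$.

Multiplying the bounds for the $m$ stages proves the lemma. $\square$

**Proposition 2.2** *If $\gamma<\beta\le1$, then some rule in $\mathcal R(\beta)$ satisfies $\Lambda\ge\sigma^2[1-\gamma+(m-1)g]$ a.s.*

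**Proof:** We may assume that $\sigma>0$. After a fixed initial period, divide the iterations into consecutive rounds. A round that starts at $K$ has length $(m+1)\ell$. It runs one attempt and samples cyclically for the remaining time. If $n$ is $2^l$ times an odd number, round $n$ uses $\eta=g/(l+3)$.

Every state receives at least a fraction $1/(2(m+1)S)$ of each late round. The rounds have length $o(K^\beta)$, so the rule belongs to $\mathcal R(\beta)$.

Let $Q_n$ be the start of round $n$. The sequence $Q_n^{\beta-1}$ is nonincreasing and eventually at least $(Q_{n+1}-Q_n)/Q_n$. Its sum therefore diverges along every arithmetic progression of indices. By Lemma 2.7 and the conditional Borel–Cantelli lemma, almost surely each value of $\eta$ in use has infinitely many successful attempts. Hence

$$\Lambda\ge(1-\eta)\sigma^2[1-\gamma+(m-1)(g-2\eta)]$$

for all these values. Let $\eta\to0$. $\square$

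We can now state the main result.

**Theorem 2.1** *Assume A.1–A.3 with $0<\gamma<1$, and let $0<\beta\le1$. Let $B$ be a block with variance $\sigma^2$ whose longest chain has $m$ states. For every sampling rule in $\mathcal R(\beta)$, almost surely $\hat v^k\to v$ and*

$$\sigma^2(1-\gamma)\ \le\ \limsup_{k\to\infty}\ \max_{j\in B}\frac{(\hat v_j^k-v_j)^2}{\alpha^k\log k}\ \le\ \sigma^2\Big[1-\gamma+(m-1)\min\Big\{(\beta-\gamma)^+,\frac\gamma2\Big\}\Big].$$

*The left inequality is an equality for every rule in $\mathcal R(\gamma)$, including cyclic sampling and i.i.d. sampling with positive probabilities. For all laws $\mu_j$, step sizes and initial estimates satisfying the assumptions, some rule in $\mathcal R(\beta)$ makes the right inequality an equality almost surely.*

**Proof:** Convergence and the lower bound follow from Lemmas 2.3 and 2.6, since $\mathcal R(\beta)\subset\mathcal R(1)$. For $\beta>\gamma$, the upper bound follows from Lemmas 2.4 and 2.5 and symmetry, and Proposition 2.2 shows that it is attained. For $\beta\le\gamma$, apply Lemma 2.4 with an exponent $\beta'>\gamma$ and let $\beta'\downarrow\gamma$. The two bounds then coincide. $\square$

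For harmonic step sizes and convergent sampling frequencies, the dependence on $m$ disappears. The proof is in the appendix.

**Theorem 2.2** *Assume A.1–A.3 with $\gamma=1$. Suppose that the fraction of iterations that sample $j$ converges almost surely to a constant $p_j>1/(2c)$, for every $j$. Then, for every block $B$ with variance $\sigma^2$, almost surely*

$$\limsup_{k\to\infty}\ \max_{j\in B}\frac{k\,(\hat v_j^k-v_j)^2}{2\log\log k}\ \le\ \max_{j\in B}\frac{c^2\sigma^2p_j}{2cp_j-1}.$$

*Equality holds if $p_j$ is constant on $B$.*

**Remark:** When no two states are comparable, the algorithm reduces to (2) and $m=1$. The left end in Theorem 2.1 is thus the constant for smoothing without corrections. In Theorem 2.2, the choice $p_j=1/S$ and $c=S$ gives $S\sigma^2$, which is the constant for the sample mean of each slope. Both theorems are asymptotic statements for fixed $S$. They do not say how many iterations pass before these rates apply.

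## A Appendix: Proof of Theorem 2.2

[1] *Preliminaries.* Since $\alpha^k\sim c/k$ and the sampling frequencies converge, summation by parts gives

$$\sum_{xk\le n<x'k}\alpha_i^n\to cp_i\log(x'/x)\tag{10}$$

uniformly for $\delta\le x\le x'\le1$, for each $\delta>0$. Fix $q$ with $1/2<q<c\min_ip_i$. Applying (10) on dyadic ranges gives $\Pi_i(n,t)\le C(n/t)^q$ for $1\le n\le t$. In this appendix, $C$ may depend on the sample path.

We have $\sum_k\alpha_i^k=\infty$ and $\sum_k(\alpha^k)^2<\infty$, and the noise is a bounded martingale difference sequence. Therefore $w^k\to0$ almost surely (Tsitsiklis (1994), Lemma 1), and $e^k\to0$ by Proposition 2.1. From some random time $k_0\ge1$ on, each iteration changes only the block of the sampled state.

[2] *Tracing an error backward.* The following construction resembles the last passage representation for queues in series (Glynn & Whitt (1991)). Fix $j\in B$ and $k>k_0$. Follow $j$ backward from time $k$ to the last iteration that raised it. Switch there to the sampled state, which has the same error after that iteration, and continue in this way down to $k_0$.

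This assigns a state $\pi(n)\in B$ to each iteration $n\in[k_0,k)$, with at most $m-1$ switches. Iterating the inequality behind Property 2.2 gives

$$e_j^k\le2M\,\Gamma(k_0)+\sum_{n=k_0}^{k-1}\Gamma(n+1)\,\alpha^n_{\pi(n)}\varepsilon^n,\qquad\Gamma(n)=\prod_{l=n}^{k-1}\big(1-\alpha^l_{\pi(l)}\big)\le C(n/k)^q.\tag{11}$$

The first term is $O(k^{-q})$, which is negligible. This settles the case $\sigma=0$, so assume that $\sigma>0$.

[3] *The noise.* The successive samples taken at the different states form independent i.i.d. sequences (see Melfi & Page (2000)). To check this under A.1, attach positive bounded test functions of mean one to finitely many of these samples. Their product over the samples drawn so far is a bounded martingale, so the full product has mean one.

Put $W_i(n)=\sum_{l<n}1_{\{s^l=i\}}\varepsilon^l$. We apply the functional law of the iterated logarithm of Strassen (1964) to these sequences, with the time changes $x\mapsto p_ix$. Almost surely, the functions

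$$x\mapsto\big(W_i(\lfloor xk\rfloor)\big)_{i\in B}\big/\sqrt{2k\log\log k},\qquad0\le x\le1,\tag{12}$$

are relatively compact in the uniform norm. Their limit points are exactly the absolutely continuous functions $\phi$ with

$$\phi(0)=0,\qquad\sum_{i\in B}\int_0^1\frac{\phi_i'(x)^2}{\sigma^2p_i}\,dx\le1.\tag{13}$$

[4] *Early iterations.* On a dyadic range $[N,2N)\cap[k_0,k)$, the weight $\Gamma(n+1)\alpha^n$ is a product of two monotone sequences. Its maximum and its total variation are at most $C(N/k)^q/N$. Also $|W_i(n)|\le C\sqrt{n\log\log k}$ for $n\le k$.

Sum by parts on each piece where $\pi$ is constant, and then sum over the dyadic ranges. The terms of (11) with $n<\delta k$ contribute at most $C\delta^{q-1/2}\sqrt{(\log\log k)/k}$ in absolute value.

[5] *The upper bound.* Take a subsequence along which $e_j^k\sqrt{k/(2\log\log k)}$ tends to its upper limit. By passing to a further subsequence, we may assume that (12) converges to some $\phi$, that $\pi$ visits a fixed list of states, and that its switching times divided by $k$ converge. Let $\bar\pi$ be the limiting path on $[0,1]$. By (10), uniformly on $[\delta,1]$,

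$$\Gamma(\lfloor xk\rfloor)\to\bar\Gamma(x)=\exp\Big(-\int_x^1\frac{cp_{\bar\pi(z)}}z\,dz\Big).$$

The weights $k\Gamma(n+1)\alpha^n$ have uniformly bounded variation on $[\delta k,k)$. Summation by parts therefore shows that the terms of (11) with $n\ge\delta k$, multiplied by $\sqrt{k/(2\log\log k)}$, converge to

$$\int_\delta^1\frac{c\,\bar\Gamma(x)}x\,\phi'_{\bar\pi(x)}(x)\,dx.$$

Let $\Theta=\max_{i\in B}c^2\sigma^2p_i/(2cp_i-1)$. By (13) and the Cauchy–Schwarz inequality, the square of this integral is at most

$$\int_\delta^1c^2\sigma^2p_{\bar\pi(x)}\frac{\bar\Gamma(x)^2}{x^2}\,dx\le\Theta\int_\delta^1\big(2cp_{\bar\pi(x)}-1\big)\frac{\bar\Gamma(x)^2}{x^2}\,dx=\Theta\Big[\frac{\bar\Gamma(x)^2}x\Big]_\delta^1\le\Theta.$$

Letting $\delta\to0$ and using symmetry proves the upper bound.

[6] *Equality.* A minimal state $j$ of $B$ is never lowered after $k_0$. Hence (11) holds with the inequality reversed, $\pi\equiv j$ and $-2M$ in place of $2M$. Choose the limit point with

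$$\phi_j'(x)=\sigma\sqrt{p_j(2cp_j-1)}\;x^{cp_j-1}$$

and all other coordinates zero. It satisfies (13). Along a subsequence on which (12) converges to this $\phi$, the estimates in [4] and [5] give

$$\liminf\ e_j^k\sqrt{\frac k{2\log\log k}}\ \ge\ \int_0^1cx^{cp_j-1}\phi_j'(x)\,dx=\sqrt{\frac{c^2\sigma^2p_j}{2cp_j-1}}.$$

The right side equals $\sqrt\Theta$ when the frequencies are constant on $B$. $\square$
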